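# Exact Separation of {0,1/2}-Cuts and F-Partition Inequalities for k-Edge-Connected Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cut relaxation of the $k$-edge-connected spanning subgraph problem, with integer bounds on the edges. Many valid inequalities for this problem and for its hop-constrained version are $\{0,\frac12\}$-cuts, and are separated by heuristics. We prove that the whole family of $\{0,\frac12\}$-cuts of the cut relaxation can be separated in polynomial time, in every graph and with $k$ part of the input. Hence one can optimize in polynomial time over its $\{0,\frac12\}$-closure. For a point of the relaxation with 0-1 bounds, we also find a most violated $F$-partition inequality in polynomial time, which answers a long-standing question. For hop limit 2 and a connected demand graph spanning all the nodes, the first result extends to cuts that also use a fixed number of path-cut inequalities. Finally, separation becomes NP-hard if Steiner nodes are allowed, if the number of path-cut inequalities is unrestricted, or, for large $k$ and general integer bounds, if the denominator 2 is replaced by any larger integer.

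**Keywords.** Survivable network, Chvátal–Gomory cut, $F$-partition inequality, separation, submodular function, hop constraint.

## 1 Introduction

Consider an undirected graph $G=(V,E)$, possibly with parallel edges, an integer $k\ge1$, and integer bounds $0\le l\le u$ on the edges. The *$k$-edge-connected subgraph problem* ($k$ECSP) asks for a minimum weight integer solution of

$$x(\delta(W))\ge k\quad\text{for all }\emptyset\ne W\subsetneq V,\tag{1.1}$$

$$x(e)\ge l(e),\qquad -x(e)\ge-u(e)\quad\text{for all }e\in E.\tag{1.2}$$

The polyhedron $P$ defined by (1.1)–(1.2) is the *cut relaxation*. The classical problem has $l=0$ and $u=1$. Other bounds model multiple links and connectivity augmentation, and we allow $u(e)=+\infty$.

In the *hop-constrained* version ($k$HNDP), the bounds are 0 and 1, and each pair $\{s,t\}$ of a demand set $D$ must be joined by $k$ edge-disjoint paths with at most $L$ edges. Its *natural relaxation* consists of the bounds, the inequalities (1.1) for the cuts that separate a demand, and the *path-cut inequalities*

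$$x(T)\ge k.\tag{1.3}$$

Here $(V_0,\dots,V_{L+1})$ is a partition of $V$ with $s\in V_0$ and $t\in V_{L+1}$ for some $\{s,t\}\in D$, and $T$ is the set of edges between classes whose indices differ by at least 2.

Branch-and-Cut algorithms for these problems rely on one operation: add some inequalities of the relaxation, divide by 2, and round up. The result is a *$\{0,\frac12\}$-cut*. The points of the relaxation that satisfy all such cuts form its *$\{0,\frac12\}$-closure*.

In [23], Mahjoub obtains in this way the $F$-partition inequalities for $k=2$. Barahona and Mahjoub [2] show that they complete the description of the integer polytope for Halin graphs. Bendali et al. [3] use them for general $k$, with heuristic separation. They can be separated in polynomial time when the classes other than the distinguished one are single nodes, by Padberg and Rao [26], and when $F$ is fixed, by Baïou et al. [1]. The general separation problem is listed as open by Kerivin and Mahjoub [20], and we know of no later solution.

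In [7], Diarrassouba and Mahjoub derive the double cut and triple path-cut inequalities of the $k$HNDP by the same operation. Their aggregated cut inequalities apply it to an arbitrary family of cuts of an extended formulation. They give a separation heuristic for each class. This raises the question of whether all $\{0,\frac12\}$-cuts can be separated at once, and exactly.

For general systems this is NP-hard, as shown by Caprara and Fischetti [4] (see also [9, 21]). They solve the case where the matrix or its transpose is, modulo 2, the edge-path incidence matrix of a tree. Fiorini et al. [10] use such a case for tree augmentation, where the relevant cuts form one fixed laminar family. Caprara et al. [5] separate the maximally violated cuts, which use only tight inequalities. These results do not cover (1.1), whose cuts cross and may have any slack.

In this work, we show that the $\{0,\frac12\}$-closure of (1.1)–(1.2) is tractable for every graph and every $k$. For even $k$, the least total slack of a family of node sets with a prescribed symmetric difference turns out to be a submodular function of that difference. For odd $k$, the nearly tight cuts do not cross once the simplest $\{0,\frac12\}$-cuts are satisfied.

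Section 2 collects preliminaries, and Section 3 proves the main theorem. Section 4 settles the separation of $F$-partition inequalities over the cut relaxation. Section 5 treats $L=2$ with connected spanning demands and a fixed number of path-cuts. Section 6 gives the hardness results.

We close the introduction with notation. We write $n=|V|$ and $\overline W=V\setminus W$. The set of edges between $A$ and $B$ is $[A,B]$, and $\delta(W)=[W,\overline W]$. For a partition, $\delta(V_0,\dots,V_p)$ is the set of edges between distinct classes. The incidence vector of $W$ is $\chi^W$. An inequality of a system is also called a *row*.

## 2 Preliminaries

### 2.1 Odd lists

Consider rows $a_ix\ge b_i$ with integer data. If $\lambda\ge0$ and $\sum\lambda_ia_i$ is integral, then $(\sum\lambda_ia_i)x\ge\lceil\sum\lambda_ib_i\rceil$ is a *Chvátal–Gomory cut*. It is a *mod-$m$ cut* if every $\lambda_i$ is a multiple of $1/m$.

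A list of rows is *odd* if its sum has even coefficients and an odd right-hand side. The $\{0,\frac12\}$-cuts are obtained from odd lists with multipliers $\frac12$. If $\bar x$ satisfies the system and the slacks of the list add up to $S$, then the violation of the cut is $(1-S)/2$. Thus separation consists in finding an odd list of total slack less than 1. Repetitions are harmless, since two copies of a row can be deleted.

### 2.2 Laminar families

Fix a rational $\bar x\ge0$ satisfying (1.1) and a node $r$. Put $V^*=V\setminus\{r\}$ and

$$\sigma(W)=\bar x(\delta(W))-k\ \ge 0\qquad(\emptyset\ne W\subsetneq V).$$

A *family* $\mathcal W$ is a list of nonempty subsets of $V^*$. We let $\sigma(\mathcal W)=\sum_{W\in\mathcal W}\sigma(W)$, and we denote by $\operatorname{odd}(\mathcal W)$ the set of nodes lying in an odd number of members. An edge lies in an odd number of the cuts $\delta(W)$, $W\in\mathcal W$, exactly when it belongs to $\delta(\operatorname{odd}(\mathcal W))$.

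Two sets $A,B\subseteq V^*$ *overlap* if $A\cap B$, $A\setminus B$ and $B\setminus A$ are nonempty. In that case the standard inequalities for cut functions give

$$\sigma(A\cap B)+\sigma(A\cup B)\le\sigma(A)+\sigma(B),\tag{2.1}$$

$$\sigma(A\setminus B)+\sigma(B\setminus A)\le\sigma(A)+\sigma(B).\tag{2.2}$$

A family is *laminar* if its members are distinct and do not overlap. It then has fewer than $2n$ members.

**Lemma 2.1** *For every family $\mathcal W$ there is a laminar family $\mathcal W'$ with $\operatorname{odd}(\mathcal W')=\operatorname{odd}(\mathcal W)$, $|\mathcal W'|\equiv|\mathcal W|\pmod 2$ and $\sigma(\mathcal W')\le\sigma(\mathcal W)$.*

**Proof.** While two members $A,B$ overlap, replace them by $A\cap B$ and $A\cup B$. This preserves $\sum\chi^W$ and the number of members, and does not increase the slack. It increases $\sum|W|^2$, so the process ends. Then delete equal members in pairs. □

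A laminar family $\mathcal L$ defines a tree on $\mathcal L\cup\{V\}$. The parent $W^+$ of $W\in\mathcal L$ is its smallest strict superset in $\mathcal L\cup\{V\}$. For a node $v$, let $W_v$ be the smallest member of $\mathcal L\cup\{V\}$ containing $v$. For $X\subseteq\mathcal L$, put

$$\partial X=\{W\in\mathcal L:\text{ exactly one of }W,\ W^+\text{ belongs to }X\}.$$

**Lemma 2.2** *Every subfamily of $\mathcal L$ equals $\partial X$ for exactly one $X\subseteq\mathcal L$. Moreover, $\operatorname{odd}(\partial X)=\{v:W_v\in X\}$, and $|\partial X|$ has the parity of the sum of the tree degrees of the members of $X$.*

**Proof.** Identify $W$ with the tree edge $WW^+$. Then $\partial X$ is the cut of the tree with shore $X$, and $V\notin X$. This gives the first and last statements. The members of $\mathcal L$ containing $v$ form the tree path from $W_v$ to $V$. This path meets $\partial X$ an odd number of times exactly when $W_v\in X$. □

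### 2.3 Algorithmic tools

**Theorem 2.1** [16, 17] (see also [25]) *Let $\mathcal D$ be the collection of subsets $X$ of a finite set satisfying given constraints of the forms $a\in X$, $a\notin X$ and $a\in X\Rightarrow b\in X$. Let $f$ be a rational submodular function on $\mathcal D$ that can be evaluated in polynomial time. Given a set $Y$ and an integer $\rho$, one can minimize $f$ over $\{X\in\mathcal D:|X\cap Y|\equiv\rho\pmod 2\}$, or find that this collection is empty, in polynomial time.*

**Theorem 2.2** [24] *In a graph with nonnegative weights and minimum cut weight $\mu>0$, all cuts of weight at most $2\mu$ can be listed in polynomial time.*

Since $k+1\le2k$, we can therefore list all sets $W$ with $\sigma(W)<1$.

We also use the ellipsoid method [17, Chapter 6]. For a polyhedron described by inequalities of polynomial size, polynomial separation gives polynomial optimization. It also gives an optimal dual solution supported on polynomially many of the inequalities returned by the separation routine.

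## 3 Separation of {0,1/2}-cuts for the kECSP

Our main result is the following.

**Theorem 3.1** *Given $G$, $k$, $l$, $u$ and a rational point $\bar x\in P$, one can in polynomial time find a $\{0,\frac12\}$-cut of (1.1)–(1.2) violated by $\bar x$, or conclude that none exists. Consequently, linear optimization over the $\{0,\frac12\}$-closure of (1.1)–(1.2) takes polynomial time.*

We derive it from a slightly more general problem, which will be used again in Sections 4 and 5.

A *term* $j$ consists of two nodes $v_j,w_j$ and a table $g_j:\{0,1\}^2\to[0,1]\cap\mathbb Q$, such that

$$g_j(0,0)=0\quad\text{or}\quad v_j=r.$$

For $H\subseteq V^*$, let $b_j(H)=1$ if $H$ separates $v_j$ from $w_j$, and $b_j(H)=0$ otherwise. Given a set $J$ of terms, a *solution of the parity problem* is a family $\mathcal W$ together with bits $\pi_j$, $j\in J$, such that $k|\mathcal W|+\sum_j\pi_j$ is odd. Its *cost* is

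$$\sigma(\mathcal W)+\sum_{j\in J}g_j\big(b_j(\operatorname{odd}(\mathcal W)),\pi_j\big).$$

When $k$ is odd, we will need the condition

$$\sigma(V_1)+\sigma(V_2)+\sigma(V_3)\ge1\quad\text{for every partition of $V$ into three nonempty sets.}\tag{3.1}$$

**Theorem 3.2** *Suppose that $\bar x\ge0$ satisfies (1.1), and also (3.1) if $k$ is odd. Then one can in polynomial time find a solution of the parity problem of cost less than 1, or conclude that none exists.*

Subsection 3.1 deduces Theorem 3.1 from Theorem 3.2. Subsections 3.2–3.4 prove the latter.

### 3.1 Proof of Theorem 3.1

If $k$ is odd, the three cuts in (3.1) form an odd list. If (3.1) fails, each of them has slack less than 1, so we find them by Theorem 2.2 and stop. We may thus assume the hypothesis of Theorem 3.2.

Create one term for each edge $e$, on the two ends of $e$. Consider the subsets of the bound rows of $e$ whose cardinality has parity $b$ and whose right-hand sides have a sum of parity $\pi$. Let $g_e(b,\pi)$ be the least total slack of such a subset. Replace this value by 1 if it exceeds 1 or if there is no such subset. The empty subset gives $g_e(0,0)=0$.

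Take a list whose cut rows form the family $\mathcal W$, and let $H=\operatorname{odd}(\mathcal W)$. Its coefficients are even exactly when, for every $e$, the number of bound rows of $e$ has parity $b_e(H)$. Its right-hand side has the parity of $k|\mathcal W|+\sum_e\pi_e$, where $\pi_e$ is the parity contributed by these bound rows. Hence an odd list of slack less than 1 gives a solution of cost less than 1, and conversely. Theorem 3.2 now solves the separation problem.

By Lemma 2.1, the cuts with $\mathcal W$ laminar suffice to describe the closure. They have polynomial size, so the ellipsoid method gives the second statement. □

### 3.2 Removing the bits

The next lemma follows an idea used for blossom inequalities by Letchford et al. [22]. It leads to problems of the form

$$\begin{aligned}\min\ \ &\sigma(\mathcal W)+c(H)\\ \text{subject to}\ \ &H=\operatorname{odd}(\mathcal W),\quad I\subseteq H\subseteq V^*\setminus O,\\ &k|\mathcal W|+|H\cap Y|\equiv\rho\pmod 2,\end{aligned}\tag{3.2}$$

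where $I,O,Y$ are node sets and $c$ is an explicit nonnegative submodular function.

**Lemma 3.1** *One can construct at most $4|J|+1$ problems (3.2) such that the following hold.*

*i) A feasible family of any of them extends, in polynomial time, to a solution of the parity problem of the same cost.*

*ii) For every solution $(\mathcal W,\pi)$, the family $\mathcal W$ is feasible for one of them, with value at most the cost of $(\mathcal W,\pi)$.*

**Proof.** For each $j$ and $b$, choose a bit $\pi_j^b$ minimizing $g_j(b,\cdot)$, and let $c_j^b$ be the minimum. Put

$$c_0(H)=\sum_jc_j^{b_j(H)}.$$

If $g_j(0,0)=0$, the $j$th summand is the cut function of one edge of nonnegative weight. If $v_j=r$, it is an affine function of $\chi^H$. So $c_0$ is nonnegative and submodular. Moreover,

$$\sum_j\pi_j^{b_j(H)}\equiv\sum_j\pi_j^0+\sum_j(\pi_j^0+\pi_j^1)\big(\chi^H(v_j)+\chi^H(w_j)\big)\pmod 2,$$

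which has the form $\rho_0+|H\cap Y|$.

Say that $j$ *deviates* in a solution if $\pi_j\ne\pi_j^{b_j(H)}$. Flipping the bits of two deviating terms preserves the parity and does not increase the cost. Thus we may assume that at most one term deviates.

The case of no deviation is one problem (3.2). Otherwise, enumerate the deviating term $j$ and the set $H\cap\{v_j,w_j\}$, which is imposed through $I$ and $O$. The deviation then adds a known nonnegative constant to $c_0$ and changes $\rho$ by one. □

It remains to solve (3.2) whenever its optimal value is less than 1.

### 3.3 Proof of Theorem 3.2 for k even

The constraints of (3.2) now depend only on $H$. Let $\Delta$ be a common denominator of $\bar x$ and of the tables, and put

$$\sigma'(W)=\sigma(W)+\varepsilon|W|\,|\overline W|,\qquad\varepsilon=\frac1{\Delta n^3}.$$

This adds a complete graph with weights $\varepsilon$, so (2.1) and (2.2) are strict for $\sigma'$. If (3.2) is feasible, it has a laminar optimal family by Lemma 2.1. The value of that family increases by less than $1/\Delta$. Therefore a family that is optimal for $\sigma'$ is also optimal for $\sigma$.

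Define

$$\varphi(H)=\min\{\sigma'(\mathcal W):\operatorname{odd}(\mathcal W)=H\}\qquad(H\subseteq V^*).$$

Although this minimum is subject to equations modulo 2, we show that it is the value of a linear program. The polytope below is the base polyhedron of a crossing submodular function, studied by Fujishige [13] and Frank and Tardos [11]. We prove directly what we need.

**Lemma 3.2** *The function $\varphi$ is submodular. For every $H$, a family attaining $\varphi(H)$ can be computed in polynomial time.*

**Proof.** For $a\in\mathbb R^{V^*}$, linear programming duality gives

$$\begin{aligned}\Phi(a):=&\max\{ay:\ |y(W)|\le\sigma'(W)\text{ for all }\emptyset\ne W\subseteq V^*\}\\ =&\min\Big\{\sum_W|\lambda_W|\,\sigma'(W):\ \sum_W\lambda_W\chi^W=a\Big\},\end{aligned}$$

where the $\lambda_W$ are real numbers of either sign. The function $\Phi$ is subadditive.

*The support of every optimal $\lambda$ is laminar.* Suppose that $A$ and $B$ belong to the support and overlap. If $\lambda_A$ and $\lambda_B$ have the same sign, move a small weight according to

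$$\chi^A+\chi^B=\chi^{A\cap B}+\chi^{A\cup B}.$$

If they have opposite signs, use instead

$$\chi^A-\chi^B=\chi^{A\setminus B}-\chi^{B\setminus A}.$$

The objective decreases by the strict form of (2.1) or (2.2), a contradiction.

*An upper bound on $\Phi$.* Lemma 2.1 also holds for $\sigma'$, so $\varphi(H)$ is attained by a laminar family. Give a member the sign $+$ if it has an even number of strict supersets in the family, and the sign $-$ otherwise. The signed sum of the incidence vectors is $\chi^H$. Hence

$$\Phi(\chi^H)\le\varphi(H).\tag{3.3}$$

*A lower bound on $\Phi$.* Let $\lambda$ be optimal for $a$, with support $\mathcal L$. Define $\psi(V)=0$ and $\psi(W)=\psi(W^+)+\lambda_W$ for $W\in\mathcal L$. Then $a(v)=\psi(W_v)$.

For $\theta>0$, let $X_\theta=\{W\in\mathcal L:\psi(W)>\theta\}$. By Lemma 2.2,

$$\operatorname{odd}(\partial X_\theta)=\{v:a(v)>\theta\}.$$

A set $W$ belongs to $\partial X_\theta$ only for $\theta$ in an interval of length $|\lambda_W|$. Therefore

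$$\Phi(a)\ge\int_0^\infty\sigma'(\partial X_\theta)\,d\theta\ge\int_0^\infty\varphi(\{v:a(v)>\theta\})\,d\theta.\tag{3.4}$$

*Submodularity.* Taking $a=\chi^H$ in (3.4) shows that (3.3) is an equality. Taking $a=\chi^A+\chi^B$, for arbitrary $A,B\subseteq V^*$, gives

$$\varphi(A\cup B)+\varphi(A\cap B)\le\Phi(\chi^A+\chi^B)\le\Phi(\chi^A)+\Phi(\chi^B)=\varphi(A)+\varphi(B).$$

*Computation.* To separate the constraints on $y$, we minimize $\sigma'(W)\pm y(W)$ over the sets $W$ with $v\in W\subseteq V^*$, for each $v$. Up to a constant, this is a cut function plus a linear function, so a minimum cut computation suffices.

The ellipsoid method thus gives an optimal $\lambda$ for $a=\chi^H$. By (3.3) and (3.4), some $\partial X_\theta$ with $0<\theta<1$ attains $\varphi(H)$. There are at most $|\mathcal L|+1$ such families to examine. □

Problem (3.2), with $\sigma'$ in place of $\sigma$, now consists in minimizing the submodular function $\varphi+c$ subject to $I\subseteq H\subseteq V^*\setminus O$ and $|H\cap Y|\equiv\rho\pmod 2$. Theorem 2.1 finds an optimal $H$, and Lemma 3.2 finds the corresponding family. □

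### 3.4 Proof of Theorem 3.2 for k odd

Here the parity also depends on $|\mathcal W|$, and we use (3.1).

**Lemma 3.3** *If (3.1) holds, then two subsets of $V^*$ of slack less than $\frac13$ do not overlap.*

**Proof.** Suppose that $A$ and $B$ overlap. Apply (3.1) to the partitions

$$(A\cap B,\ A\setminus B,\ \overline A)\quad\text{and}\quad(B\setminus A,\ \overline{A\cup B},\ A).$$

Adding the two inequalities and using (2.1) and (2.2), we get $2\le4\sigma(A)+2\sigma(B)$. This is impossible if both slacks are less than $\frac13$. □

Suppose that (3.2) has optimal value less than 1, and let $\mathcal W$ be a laminar optimal family. Since $c\ge0$, we have $\sigma(\mathcal W)<1$. So at most two members of $\mathcal W$ have slack at least $\frac13$.

Using Theorem 2.2, enumerate all choices of at most two non-overlapping sets with slack in $[\frac13,1)$. For each choice, let $\mathcal L$ consist of the chosen sets and of all sets of slack less than $\frac13$ that overlap none of them. By Lemma 3.3, $\mathcal L$ is laminar. For one of the choices it contains $\mathcal W$.

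It remains to solve (3.2) over the subfamilies of a given laminar family $\mathcal L$, which is essentially the tree case of [4]. By Lemma 2.2, write the subfamily as $\partial X$, with $H(X)=\{v:W_v\in X\}$.

The function $\sigma(\partial X)$ is a cut function of the tree, with nonnegative weights. The map $X\mapsto H(X)$ preserves unions and intersections, so $c(H(X))$ is submodular too.

The conditions involving $I$ and $O$ fix some members in or out of $X$, or are infeasible. Finally, $|\partial X|$ and $|H(X)\cap Y|$ are both, modulo 2, sums of fixed numbers over the members of $X$. Hence Theorem 2.1 applies. Taking the best result over all choices of $\mathcal L$ completes the proof. □

## 4 Separation of F-partition inequalities

In this section $l=0$ and $u=1$. Let $(V_0,\dots,V_p)$ be a partition of $V$ into nonempty sets, and let $F\subseteq\delta(V_0)$ be such that $kp-|F|$ is odd. The associated *$F$-partition inequality* is

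$$x(\delta(V_0,\dots,V_p)\setminus F)\ge\left\lceil\frac{kp-|F|}2\right\rceil.\tag{4.1}$$

Its odd list consists of the cuts $\delta(V_1),\dots,\delta(V_p)$, the upper bounds on $F$, and the lower bounds on $\delta(V_0)\setminus F$. Theorem 3.1 thus separates a larger class. We now treat the class (4.1) itself.

**Theorem 4.1** *Let $l=0$ and $u=1$. Given $G$, $k$ and a rational point $\bar x\in P$, one can in polynomial time find a most violated $F$-partition inequality, or conclude that none is violated.*

**Proof.** Enumerate the node $r\in V_0$, and take the edge terms of Subsection 3.1. Their tables are

$$g_e(0,0)=0,\quad g_e(0,1)=1,\quad g_e(1,0)=\bar x(e),\quad g_e(1,1)=1-\bar x(e).$$

The violated inequalities (4.1) with $r\in V_0$ correspond to the solutions of cost less than 1 whose family $\mathcal W=\{V_1,\dots,V_p\}$ consists of disjoint sets. Here $F=\{e:\pi_e=1\}$, and the violation is $(1-\text{cost})/2$. Lemma 3.1 does not change the family. So it suffices to solve (3.2) over disjoint families, whenever the optimal value is less than 1.

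We use a packing of trees, in the spirit of Karger [19]. Replace each edge $e$ by two opposite arcs of capacity $\bar x(e)/k$. Every nonempty subset of $V^*$ is entered by capacity at least 1. By Edmonds' theorem [8], the capacity vector dominates a convex combination of spanning arborescences rooted at $r$. Such a combination, with polynomially many arborescences, can be computed in polynomial time [14].

Let $\mathcal W$ be a disjoint family with $\sigma(\mathcal W)<1$. Averaged over this combination, the total number of arcs entering $V_1,\dots,V_p$ is at most

$$\sum_{i=1}^p\frac{\bar x(\delta(V_i))}k=p+\frac{\sigma(\mathcal W)}k<p+1.$$

Every arborescence enters each $V_i$, so one of them enters each $V_i$ exactly once. Each $V_i$ then induces a subtree of its underlying tree $R$. We try all the trees of the combination.

For a given $R$, disjoint families of subtrees correspond to pairs $(H,A)$, where $H\subseteq V^*$, $A\subseteq E(R)$, and both ends of each edge of $A$ lie in $H$. The members of $\mathcal W$ are the components of the forest $(H,A)$. Thus $|\mathcal W|=|H|-|A|$. If $R_e$ denotes the edge set of the path of $R$ between the ends of $e$, then

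$$\sigma(\mathcal W)=\sum_{v\in H}\bar x(\delta(v))-2\sum_{e:\,R_e\subseteq A}\bar x(e)-k(|H|-|A|).$$

The indicator of $R_e\subseteq A$ is supermodular in $A$. So the objective of (3.2) is submodular in $H\cup A$, and the parity condition is linear in the incidence vector of $H\cup A$. Theorem 2.1 completes the proof. □

## 5 The kHNDP with L = 2

Assume that the demand graph $(V,D)$ is connected. This holds, for example, for rooted demands without Steiner nodes. Then all the inequalities (1.1) belong to the natural relaxation.

A $\{0,\frac12\}$-cut has *order at most $h$* if its list contains at most $h$ path-cut rows, together with any number of cut rows and bounds. In [7], the double cut and triple path-cut inequalities are derived with one and three path-cut rows, respectively.

**Theorem 5.1** *Fix $h$. If $L=2$ and $(V,D)$ is connected, then one can separate and optimize in polynomial time over the natural relaxation together with all its $\{0,\frac12\}$-cuts of order at most $h$.*

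**Proof.** For a demand $\{s,t\}$, call an edge set *simple* if it consists of $[s,t]$ and, for each $v\ne s,t$, one of the sets $[s,v]$ and $[v,t]$. We say that $v$ *chooses* that set. A simple set is a path-cut or one of $\delta(s)$, $\delta(t)$, so it gives a row.

Every path-cut contains a simple set: let the nodes of $V_0\cup V_1$ choose $[v,t]$, and the others $[s,v]$. Its row is thus the sum of a simple row and of lower bounds. We may therefore use simple rows only.

The least slack of a simple row for $\{s,t\}$ is

$$\kappa_{st}=\bar x([s,t])+\sum_{v\ne s,t}\min\{\bar x([s,v]),\bar x([v,t])\}-k.$$

This formula separates (1.3). We may hence assume that $\bar x$ satisfies the natural relaxation and, as in Subsection 3.1, that it satisfies (3.1) if $k$ is odd. The slack of a simple row is $\kappa_{st}\ge0$ plus a nonnegative *excess* for each node, namely the value of its choice minus the smaller of the two values.

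Enumerate the demands of the at most $h$ simple rows. Let $Z$ consist of $r$ and their ends. Enumerate also $Z'=H\cap Z$, where $H=\operatorname{odd}(\mathcal W)$. We create four kinds of terms.

1. Each edge with no end in $Z$ keeps its term from Subsection 3.1.
2. Each $v\notin Z$ has a term on $(r,v)$. Its bit $b$ and the set $Z'$ determine $\delta(H)\cap[v,Z]$. Consider all choices of $v$ in the simple rows, and all sets of bounds on $[v,Z]$ that make the coefficients on $[v,Z]$ even and have right-hand side parity $\pi$. The entry $g(b,\pi)$ is the least sum of the excesses of $v$ and the slacks of these bounds.
3. One term on $(r,r)$ treats in the same way the choices of the nodes of $Z$ and the edges inside $Z$. For each simple row, its cost also includes $\kappa_{st}$ and its parity includes $k$.
4. Each $z\in Z$ has a term on $(r,z)$, of cost 0 if $\pi=0$ and $b$ agrees with $Z'$, and of cost 1 otherwise.

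As before, missing entries and entries above 1 are set to 1. Each table is computed by trying a bounded number of choices and scanning the edges, keeping the best cost for each parity.

Every edge of a simple set has an end in $Z$, so each slack and each right-hand side is counted exactly once. Hence there is a solution of cost less than 1 exactly when there is an odd list of slack less than 1 with the enumerated data. Theorem 3.2 applies, and optimization follows as in Subsection 3.1. □

## 6 Hardness results

We now show that, unless P = NP, three hypotheses cannot simply be dropped: the absence of Steiner nodes, the bound on the order, and the denominator 2.

**Theorem 6.1** *Fix $k\ge2$. For each of the following systems with bounds $0\le x\le1$, it is NP-hard to decide whether a given solution of the system violates one of its $\{0,\frac12\}$-cuts:*

*i) the inequalities (1.1), restricted to the cuts that separate two of four given terminals;*

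*ii) the natural relaxation of the $k$HNDP, for any fixed $L\ge2$, with $D=\{\{s,t\}:t\in V\setminus\{s\}\}$.*

**Theorem 6.2** *Fix $m\ge3$ and $k\ge12m(m+1)+4$. Given $G$, integer bounds $l,u$ and $\bar x\in P$, it is NP-hard to distinguish the case where $\bar x$ violates a mod-$m$ cut of (1.1)–(1.2) from the case where $\bar x$ satisfies all its Chvátal–Gomory cuts.*

Each reduction starts from a graph $\Gamma=(N,M)$ and an integer $K$ with $1\le K\le|M|$. We put $\varepsilon=1/(10|M|)$.

With 0-1 bounds, the two bounds of a variable have total slack 1. Hence an odd list without repetitions and of slack less than 1 uses one bound for each variable whose coefficient in the other rows is odd, and no other bound. We call these variables *odd*. An odd variable of value at most $\frac12$ contributes at least its value to the slack.

### 6.1 Proof of Theorem 6.1 for Steiner nodes

It is NP-hard to decide whether three given nodes $t_1,t_2,t_3$ of $\Gamma$ can be pairwise separated by deleting fewer than $K$ edges [6]. A related hardness result for partition inequalities appears in [18].

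Give the edges of $\Gamma$ the value $\varepsilon$. Join each pair of $t_1,t_2,t_3$ by two new edges of value $\beta=(2-K\varepsilon)/6$. Add a fourth terminal $t_0$, joined to each $t_i$ by $k-1$ edges of value 1. Note that $\beta\le\frac13$ and $4\beta>\frac54$.

A cut has *type* $i\in\{1,2,3\}$ if it separates $t_i$ from the other three terminals. Its slack is $4\beta-1$ plus $\varepsilon$ times its number of edges in $M$. Every other cut separating terminals has slack at least $\min\{2k-3,\ k-2+4\beta\}\ge1$. So the point is feasible.

Consider an odd list of slack less than 1, with $n_i$ cuts of type $i$. Then $n_1+n_2+n_3\le3$. The $n_i$ have the same parity, since otherwise four edges of value $\beta$ are odd.

If all $n_i$ are even, the list must contain an upper bound, necessarily of an odd edge of $M$. It then also contains a cut, and its slack exceeds $1-\varepsilon+\frac14>1$. Thus $n_1=n_2=n_3=1$.

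Let $M'$ be the set of edges of $M$ lying in at least one of the three cuts. It separates $t_1,t_2,t_3$ in $\Gamma$. Each of its edges occurs in at least two rows, so the slack is at least

$$3(4\beta-1)+2\varepsilon|M'|=1+2\varepsilon(|M'|-K).$$

Hence $|M'|<K$.

Conversely, take a partition of $N$ into three classes separating the $t_i$, with fewer than $K$ edges between classes. Its three cuts and the upper bounds of the edges at $t_0$ form an odd list, with right-hand side 3 and slack less than 1. □

### 6.2 Proof of Theorem 6.1 for hop constraints

It is NP-hard to decide whether a simple graph $\Gamma$ has a bipartition leaving fewer than $K$ edges uncut [15]. We first encode this in a set covering system

$$\sum_{C\ni o}z_C\ge1\ \text{ for every element }o,\qquad0\le z\le1.\tag{6.1}$$

The elements are $i$ and $i'$ for $i\in N$, and three special elements $o_1,o_2,o_3$. The sets and their values are as follows.

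- For $ij\in M$, there are two *twin* sets $\{i,j,o_1,o_2,o_3\}$ and $\{i',j',o_1,o_2,o_3\}$, of value $\varepsilon$.
- For $i\in N$, there are two copies of $\{i,i'\}$, of value $(1-\varepsilon\deg i)/2$.
- Each pair of special elements has two copies, of value $\beta$, where $4\beta=1+\frac13(1-2K\varepsilon)-2|M|\varepsilon$.

All values are at most $\frac12$, and $4\beta>1$. The rows of $i$ and $i'$ are tight, and each special row has slack $(1-2K\varepsilon)/3$.

Consider an odd list of slack less than 1. It uses all or none of the special rows, since otherwise four sets of value $\beta$ are odd.

If it uses exactly one of the rows $i,i'$, the copies of $\{i,i'\}$ contribute at least $1-\varepsilon\deg i\ge\frac9{10}$. This can happen for only one $i$. But then each edge at $i$ has exactly one odd twin, and the slack is at least 1. So the rows $i,i'$ are used together, for the nodes $i$ of some set $S$. Only twin sets can now be odd, and twins have the same parity.

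If no special row is used, an upper bound is needed. Its set and the twin of that set contribute at least $(1-\varepsilon)+\varepsilon=1$. So all three special rows are used, and the twins of $ij$ are odd exactly when $S$ leaves $ij$ uncut.

With $K'$ uncut edges, the slack is at least $1+2\varepsilon(K'-K)$. For every $S$, this value is attained by an odd list whose bounds are all lower bounds. Hence (6.1) has a violated $\{0,\frac12\}$-cut exactly when some bipartition has $K'<K$.

We now realize (6.1) in a network. A *thick link* consists of $k+1$ parallel edges of value 1. Take nodes $s$ and $s'$, a node $v_C$ for each set $C$, and a path of thick links $t_o^3,\dots,t_o^{L+1}=t_o$ for each element $o$. Add the thick links $ss'$, $s'v_C$, and $v_Ct_o^3$ for $o\in C$. Finally, add an edge $sv_C$ with the value of $C$, and $k-1$ edges $st_o$ of value 1.

The thick links connect the graph, and a cut or path-cut containing one has slack at least 1. Every node other than the $t_o$ is within $L$ thick links of $s$. So a path-cut without thick links belongs to a demand $\{s,t_o\}$. For $o\in C$, the path $s,s',v_C,t_o^3,\dots,t_o$ has $L+1$ thick links, which forces $v_C\in V_2$. The path-cut therefore contains

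$$T_o=\{sv_C:o\in C\}\cup[s,t_o].$$

The set $T_o$ is itself a path-cut. To see this, take $V_0=\{s\}$, $V_2=\{v_C:o\in C\}$ and $V_i=\{t_o^i\}$ for $i\ge3$, and put all other nodes in $V_1$.

It follows that the point is feasible, and that an odd list of slack less than 1 can be rewritten with the rows $T_o$ and bounds only. The row $T_o$ must then be accompanied by the upper bounds on $[s,t_o]$, and their sum is the row of $o$ in (6.1). Thus the network has a violated $\{0,\frac12\}$-cut exactly when (6.1) does. □

### 6.3 Proof of Theorem 6.2

We combine the use of linear codes in [4, 9] with a tree construction related to that of Frederickson and JáJá [12]. Let $q$ be an odd prime factor of $m$ if there is one. Otherwise $4$ divides $m$, and we let $q=2$. Write $\langle a\rangle\in\{0,\dots,q-1\}$ for the residue of $a$ modulo $q$.

*Linear forms.* Take variables $y_0$ and $y_i$, $i\in N$, over $\mathbb F_q$. Give weight $|M|$ to the forms $y_i$ and $y_i-y_0$, and weight 1 to the forms $y_i+y_j-y_0$, $ij\in M$. Let $\operatorname{wt}(y)$ be the total weight of the forms that do not vanish at $y$, and let $B=|M||N|+K$.

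If $y_0\ne0$ and $\operatorname{wt}(y)<B$, then every $y_i$ belongs to $\{0,y_0\}$, and the nonzero edge forms are those of the uncut edges. So $\Gamma$ has a bipartition with fewer than $K$ uncut edges exactly when

$$\text{some }y\text{ satisfies }y_0\ne0\text{ and }\operatorname{wt}(y)<B.\tag{6.2}$$

Replace each variable by one copy per occurrence, and link consecutive copies by their difference, with weight $B$. One copy of $y_0$ keeps its name. This preserves (6.2), and each variable now occurs in at most three forms.

*A polytope.* List each form and its negative as $f_1,f_2,\dots$, both with the weight $\omega_j$ of the form. Let $Q_{ij}$ be the residue of the coefficient of $y_i$ in $f_j$. Each row of $Q$ has sum at most $3q$. Put $b_i=3q(q+1)$ for $i\ne0$, $b_0=3q(q+1)+1$, $U=3q+4$, and

$$R=\{(z,w):\ Qz+qw=b,\ \ 0\le z\le U,\ \ 0\le w\le U\}.$$

Every $z$ with $0\le z\le q+1$ extends to a unique point of $R$. Let $(\bar z,\bar w)$ be the point with $\bar z_j=(q-1)\omega_j/(qB)<1$. Since the forms come in opposite pairs,

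$$\sum_j\langle f_j(y)\rangle\,\bar z_j=(q-1)\operatorname{wt}(y)/B.\tag{6.3}$$

*The graph.* Write $\xi=(z,w)$ and $A=(Q\ \ qI)$. For each variable $\xi_j$, take a cycle with $4\sum_iA_{ij}$ edges, numbered consecutively and with bounds $0$ and $U$. Distribute the edges numbered $4,8,\dots$ among the rows of $A$, giving $A_{ij}$ of them to row $i$.

Add a spanning tree with a new root $r$ and a new child $a_i$ of $r$ for each row $i$. The ends of the edges given to row $i$ are children of $a_i$, and all other cycle nodes are children of $r$. By setting $l=u$, fix the tree edge above each cycle node at $k-U$, and the tree edge above $a_i$ at $k-2b_i$. All these values are at least $k/2$.

For $\xi\in R$, let $x(\xi)$ equal $\xi_j$ on the odd-numbered edges of the $j$th cycle and $U-\xi_j$ on its other edges. The cut around each cycle node is then tight. The cut around $a_i$ and its children has value $k-2b_i+2(A\xi)_i=k$. Every other cut contains at least two tree edges. Hence $x(\xi)\in P$. We take $\bar x=x(\bar z,\bar w)$.

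*If $\bar x$ violates a Chvátal–Gomory cut, then (6.2) holds.* The map $\xi\mapsto x(\xi)$ is affine with integer coefficients. So there are integer vectors $c,d$ with

$$c\bar z+d\bar w<\Big\lceil\min_R\,(cz+dw)\Big\rceil.$$

On $R$ we have $q(cz+dw)=db+\alpha z$, where $\alpha=qc-Q^{\mathsf T}d$ is integral. If some $\alpha_j\le-1$, increasing $\bar z_j$ by $q$ lowers $cz+dw$ by at least 1 within $R$, which is impossible. Thus $\alpha\ge0$, the minimum is $db/q$, and $\alpha\bar z<\langle-db\rangle$.

Put $y=-d$. Then $\alpha_j\ge\langle f_j(y)\rangle$ and $\langle-db\rangle=\langle y_0\rangle\le q-1$. Together with (6.3), this gives (6.2).

*If (6.2) holds, then $\bar x$ violates a mod-$m$ cut.* Scale $y$ so that $\langle y_0\rangle=q-1$. Represent its entries by integers, chosen even if $q$ is odd. For arbitrary $x$, let $\xi_j(x)$ be its value on the first edge of the $j$th cycle, and write $\xi(x)=(z(x),w(x))$. Define

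$$g(x)=\frac1q\Big(\sum_j\langle f_j(y)\rangle\,z_j(x)-\sum_iy_i\,(A\xi(x)-b)_i\Big).$$

The linear part of $g$ is integral, and its constant term has fractional part $(q-1)/q$.

Let $\Lambda$ be the set of integer combinations of the slack functions of the rows that are tight at $\bar x$. For consecutive cycle edges $e,e'$, the tight cut at their common node and the bound on its tree edge give $x(e)+x(e')-U\in\Lambda$. So the difference of any two odd-numbered edges of a cycle belongs to $\Lambda$. The tight cut around $a_i$ and its children then gives $2(A\xi(x)-b)_i\in\Lambda$.

Each $z_j(x)$ is the slack of a lower bound. Hence $g$ is a combination of slacks with multipliers in $\frac1q\mathbb Z$ if $q$ is odd, and in $\frac14\mathbb Z$ if $q=2$. In both cases they belong to $\frac1m\mathbb Z$.

Only tight rows can have negative multipliers. Adding integer multiples of their slacks makes all multipliers nonnegative. It keeps the linear part integral and changes neither $g(\bar x)$ nor the fractional part of the constant term. The resulting mod-$m$ cut reads $g(x)\ge(q-1)/q$. By (6.2) and (6.3), it is violated by $\bar x$. □

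## 7 Concluding remarks

We have shown that the bound given by all $\{0,\frac12\}$-cuts of the cut relaxation of the $k$ECSP can be computed in polynomial time, and that the $F$-partition inequalities can be separated exactly over that relaxation. With $k$ and the bounds part of the input, 2 is the only denominator greater than 1 for which exact separation of all cuts is polynomial, unless P = NP.

Our algorithms use submodular minimization and, for even $k$, the ellipsoid method. We have not tried to optimize their running times, and a fast combinatorial version would be useful in Branch-and-Cut codes. Two complexity questions also remain open. The first is the separation of cuts of fixed order when $L=3$. The second is whether Theorem 6.2 already holds for $k=2$ with 0-1 bounds.
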